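# A SHORT CONVERGENCE PROOF OF THE EXTENDED GAUSS-SEIDEL METHOD FOR MULTI-VALUED MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allevi, Gnudi and Konnov proved that a Gauss-Seidel algorithm with exact bisection, started at a feasible point, converges to a solution of a multi-valued mixed complementarity problem on a box bounded from below. Their cost mapping is a finite sum of compositions of quasi-diagonal upper $Z$-mappings with diagonal monotone mappings, all of Kakutani type. We give a short proof of this theorem under the same assumptions. Each complementarity condition is written as the intersection of two closed sets which cover a compact set of states. Connectedness then justifies the bisection, one inequality preserves feasibility, and closedness identifies the limit. We make explicit that the endpoint tests must respect the algorithm's requirement that the selections do not increase, and show by an example that this cannot be omitted.

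*Mathematics Subject Classification*: 90C33.

*Key words and phrases*: Mixed complementarity problem, Multi-valued mappings, Upper $Z$-mappings, Gauss-Seidel algorithm, Connectedness.

## 1. Introduction and Preliminaries

Complementarity problems with order monotone data can often be solved by changing one coordinate at a time. We consider such problems on a box

$$D=\{x\in R^n \mid a_i\le x_i\le b_i,\ i=1,\dots,n\},\qquad -\infty<a_i\le b_i\le+\infty .$$

Vectors are compared componentwise, and $\Pi(S)$ stands for the collection of nonempty subsets of $S$. Given $G:D\to\Pi(R^n)$, the *mixed complementarity problem* (MCP) asks for $x^*\in D$ and $g^*\in G(x^*)$ such that

$$x_i^*<b_i\ \Rightarrow\ g_i^*\ge0,\qquad x_i^*>a_i\ \Rightarrow\ g_i^*\le0\qquad (i=1,\dots,n). \tag{1}$$

This is equivalent to the variational inequality $\langle g^*,x-x^*\rangle\ge0$ for all $x\in D$. For $a_i<b_i$, (1) is the usual three-case sign condition. For $a_i=b_i$ it places no restriction on $g_i^*$, in agreement with the variational inequality.

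Monotone coordinate iterations for single-valued $Z$-mappings are classical; see [9, 10, 11]. Konnov extended the Jacobi algorithm to multi-valued problems in [5, 6], and a Gauss-Seidel counterpart of [5] was given in [1]. Allevi, Gnudi and Konnov [2] then treated MCP's whose cost mapping is a sum of compositions of multi-valued mappings. Related methods with underrelaxation, and for inclusions, appear in [7] and [3].

In this paper, we give a simpler proof of the main result of [2], Theorem 1 there, with its assumptions and conclusion unchanged. The algorithm, and the plan of passing to the limit along decreasing iterates and selections, belong to [2]. The simplification comes from working with two closed sets for each coordinate instead of with elements of the cost mapping. The connectedness argument applied to these sets is the familiar one behind Bolzano's theorem and the one-dimensional Knaster-Kuratowski-Mazurkiewicz lemma [4]. Similar pairs of sets occur in proofs of the Poincaré-Miranda theorem; see [8]. None of the cited results is used in the proof.

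Section 2 contains the definitions, Section 3 the algorithm and the proof, and Section 4 an example and a comparison with [2].

## 2. Properties of Multi-valued Z-Mappings

We use the terminology of [2]. Let $X\subseteq R^n$ be a rectangle and $T:X\to\Pi(R^n)$. Write $T_i(x)$ for the projection of $T(x)$ onto the $i$-th axis.

**Definition 1.** The mapping $T$ is called

(a) *quasi-diagonal* if $T(x)=\prod_{i=1}^nT_i(x)$ for all $x$;

(b) *diagonal* if, in addition, each $T_i(x)$ depends only on $x_i$.

**Definition 2.** The mapping $T$ is called

(a) *monotone* if $\langle g'-g'',x'-x''\rangle\ge0$ whenever $g'\in T(x')$ and $g''\in T(x'')$;

(b) an *upper $Z$-mapping* if, whenever $x'\ge x''$ and $g'\in T(x')$, some $g''\in T(x'')$ satisfies $g'_j\le g''_j$ for all $j$ with $x'_j=x''_j$;

(c) a *$K$-mapping* (Kakutani mapping) if it is upper semicontinuous and its values are nonempty, convex and compact.

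If $T$ is a $K$-mapping, each $T_i(x)$ is a compact interval. Also, the graph of $T$ over a compact subset of $X$ is compact. Indeed, if $x^m\to x$ in that subset and $g^m\in T(x^m)$, then $\operatorname{dist}(g^m,T(x))\to0$, so a subsequence of $\{g^m\}$ converges to a point of $T(x)$.

If $T$ is diagonal and monotone, varying one coordinate shows that no element of $T_i(t)$ exceeds any element of $T_i(t')$ when $t<t'$. If $T$ is an upper $Z$-mapping with compact values, then

$$x'\ge x'',\quad x'_j=x''_j\quad\Longrightarrow\quad \max T_j(x')\le\max T_j(x''). \tag{2}$$

## 3. Extended Gauss-Seidel Algorithm for MCP

As in [2], let

$$G(x)=\sum_{s=1}^lF^{(s)}\circ H^{(s)}(x), \tag{3}$$

*where each $H^{(s)}:D\to\Pi(R^n)$ is a diagonal monotone $K$-mapping, and each $F^{(s)}$ is a quasi-diagonal upper $Z$- and $K$-mapping on a rectangle containing $H^{(s)}(D)$.* The set of feasible points is

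$$Q=\{x\in D\mid \exists g\in G(x):\ x_i<b_i\Rightarrow g_i\ge0,\ i=1,\dots,n\}.$$

The algorithm stores a *state* $u=(x,h^{(1)},\dots,h^{(l)})$, where $x\in D$ and $h^{(s)}\in H^{(s)}(x)$. Its $i$-th *block* is $u_i=(x_i,h_i^{(1)},\dots,h_i^{(l)})$. Put

$$\Phi_i(u)=\sum_{s=1}^lF_i^{(s)}(h^{(s)}).$$

This is a compact interval. By quasi-diagonality,

$$G(x)=\bigcup_u\ \prod_{i=1}^n\Phi_i(u), \tag{4}$$

where $u$ runs over the states with first component $x$. Call $u$ *feasible* if $\max\Phi_i(u)\ge0$ whenever $x_i<b_i$. Thus $Q$ consists of the first components of the feasible states.

For a fixed state $u$, a fixed index $i$ and $t\in[a_i,x_i]$, let $L(t)$ be the set of states obtained from $u$ by replacing its $i$-th block with $(t,p^{(1)},\dots,p^{(l)})$, where

$$p^{(s)}\in H_i^{(s)}(t),\qquad p^{(s)}\le h_i^{(s)}\qquad(s=1,\dots,l). \tag{5}$$

The set $L(t)$ is a nonempty product of compact intervals: it contains $u$ if $t=x_i$, and for $t<x_i$ the inequalities in (5) follow from monotonicity.

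**Algorithm (Gauss-Seidel).** Start from a feasible state $u^0$ with first component $\tilde x\in Q$. One iteration updates the current state for $i=1,\dots,n$ in turn. The $i$-th update uses the procedure below to replace the current state $u$ with a state $v\in L(z)$, $z\in[a_i,x_i]$, such that

$$\exists g\in\Phi_i(v):\qquad z<b_i\Rightarrow g\ge0,\qquad z>a_i\Rightarrow g\le0. \tag{6}$$

The state after $k$ iterations is denoted by $u^k$, and its first component by $x^k$.

**Procedure (Bisection).**

*Step 1.* If $\max\Phi_i(v)\ge0$ for some $v\in L(a_i)$, return such a $v$.

*Step 2.* If $x_i=b_i$ and $\min\Phi_i(v)\le0$ for some $v\in L(b_i)$, return such a $v$.

*Step 3.* Starting from $[t',t'']=[a_i,x_i]$, repeat the following with $y=(t'+t'')/2$. If $\max\Phi_i(v)\ge0$ for some $v\in L(y)$, set $t''=y$; otherwise set $t'=y$. Let $z$ be the common limit of the endpoints.

*Step 4.* Return any $v\in L(z)$ satisfying (6).

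This is the algorithm of [2], and (5), (6) correspond to the conditions with the same numbers there. In [2] the inequalities in (5) are required of every update, but are not repeated in the tests of the procedure. We have included them in the tests. They are automatic for $t<x_i$, and Example 1 below shows that they are needed in Step 2.

The algorithm is *well defined* if every update can be carried out and all the states $u^k$ are feasible, so that $x^k\in Q$.

**Theorem 1.** *Let $G$ satisfy the assumptions following (3), and let $Q$ be nonempty. Then the algorithm with the bisection procedure is well defined. For every choice of the starting state and of the returned states, $\{x^k\}$ converges to a solution $x^*$ of MCP (1), (3) with $a\le x^*\le\tilde x$.*

*Proof.* Let $W$ be the set of states with $x\le\tilde x$. Since $K$-mappings have compact graphs over compact sets, $W$ and the graph of each $\Phi_i$ over $W$ are compact. Hence the sets

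$$A_i=\{u\in W\mid x_i=b_i\ \text{ or }\ \max\Phi_i(u)\ge0\},$$

$$B_i=\{u\in W\mid x_i=a_i\ \text{ or }\ \min\Phi_i(u)\le0\}$$

are compact, and clearly $A_i\cup B_i=W$. Feasibility means membership in every $A_i$. Since $\Phi_i(v)$ is an interval, (6) means that $v\in A_i\cap B_i$.

Consider the $i$-th update of a feasible state $u\in W$. A state returned in Step 1 or 2 satisfies (6). Throughout Step 3,

$$L(t')\ \text{meets}\ B_i\qquad\text{and}\qquad L(t'')\ \text{meets}\ A_i .$$

This holds at the start because $L(a_i)\subseteq B_i$ and $u\in L(x_i)\cap A_i$, and the midpoint test preserves it. The union of all the sets $L(t)$ is closed in $W$, so the values of $t$ for which $L(t)$ meets $A_i$ form a compact set, and likewise for $B_i$. Therefore $L(z)$ meets both $A_i$ and $B_i$. Being connected and covered by these two closed sets, it meets $A_i\cap B_i$. So Step 4 can be carried out.

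Any returned state $v$ lies in $A_i$ and satisfies $v\le u$. For $j\ne i$ we have $v_j=u_j$, so (2), summed over the mappings $F^{(s)}$, gives $\max\Phi_j(v)\ge\max\Phi_j(u)$, whence $v\in A_j$. Thus $v$ is again a feasible state in $W$, and the algorithm is well defined.

The states produced by successive updates form a non-increasing sequence in the compact set $W$, so they converge to some $u^*\in W$. For each $i$, this sequence visits the closed set $A_i\cap B_i$ in every iteration. Hence $u^*\in A_i\cap B_i$ for all $i$. By (4), the first component $x^*$ of $u^*$ solves (1), and $a\le x^*\le\tilde x$. ■

**Corollary 1.** *Under the assumptions following (3), MCP (1), (3) has a solution below each point of $Q$.*

The same proof gives convergence of the cheaper procedure described after Theorem 1 in [2]. There, each test in Steps 1 and 3 examines the sign of a single $g\in\Phi_i(v)$ for a single $v\in L(t)$. This suffices, since $g\ge0$ gives $v\in A_i$ and $g<0$ gives $v\in B_i$. In that variant, Step 2 leaves the state unchanged if $x_i=b_i$ and a stored element of $\Phi_i(u^k)$ is nonpositive, where $u^k$ is the state at the start of the iteration. Feasibility is then preserved, and $u^k$ itself supplies the visit to $A_i\cap B_i$.

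## 4. An Example and Comments

We first show that the inequalities in (5) cannot be dropped from Step 2.

**Example 1.** Take $n=2$, $l=1$, $D=[0,1]\times[0,3]$, and

$$H_1(t)=\begin{cases}\{t\},&t<1,\\ [1,2],&t=1,\end{cases}\qquad H_2(t)=\{t\},\qquad F(p)=\big((2p_1-1)(2-p_1),\ p_2-p_1\big).$$

All the assumptions hold. The only feasible state with first component $\tilde x=(1,1)$ has $h=(1,1)$. For $i=1$, Step 1 fails. Without the restriction $p_1\le h_1$, Step 2 would succeed, and only with $p_1=2$. The next update would then be impossible, because $F_2(2,t)=t-2<0$ for all $t\in[0,1]$. With the restriction, Step 2 fails, and the first iteration ends at the solution $(1/2,1/2)$.

We conclude by comparing the argument with that of [2], which is the only earlier proof of this theorem known to us. We have not compared it with the proofs of the related results in [1, 3, 5, 6, 7].

(a) In [2], an induction over the coordinates, with cases according to the endpoint tests, shows that the bisection starts from a sign change. Here the initial segment is always correct, since $L(a_i)\subseteq B_i$ and $u\in A_i$. The analysis of Steps 3 and 4 does not use the failure of Steps 1 and 2, and the theorem remains true if those two steps are deleted.

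(b) In [2], selections are attached to both ends of the shrinking segment, and an intermediate value property is applied to an auxiliary $K$-mapping between them at the limit point. Here no selections are tracked, and only the connectedness of the box $L(z)$ is needed.

(c) In [2], the upper $Z$ property is used in two separate arguments, first for the initial segment and then to recover feasibility at the end of an iteration. Here feasibility holds after every update, and one use of (2) serves both purposes.

(d) In [2], the limit is identified by extracting convergent subsequences of cost values and passing to the limit in the sign conditions. Here it follows from the closedness already used for the bisection. The cyclic order plays no role: the proof applies to any order of updates in which every index occurs infinitely often.

## References

1. E. Allevi, A. Gnudi and I. V. Konnov, An extended Gauss-Seidel method for a class of multi-valued complementarity problems, *Optimization Letters*, **2** (2008), 543-553.

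2. E. Allevi, A. Gnudi and I. V. Konnov, An extended Gauss-Seidel method for multi-valued mixed complementarity problems, *Taiwanese Journal of Mathematics*, **13(2B)** (2009), 777-788.

3. E. Allevi, A. Gnudi, I. V. Konnov and S. Schaible, Gauss-Seidel method for multi-valued inclusions with Z mappings, *Journal of Global Optimization*, **53** (2012), 97-105.

4. B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fundamenta Mathematicae*, **14** (1929), 132-137.

5. I. V. Konnov, An extension of the Jacobi algorithm for the complementarity problem in the presence of multivalence, *Computational Mathematics and Mathematical Physics*, **45** (2005), 1127-1132.

6. I. V. Konnov, An extension of the Jacobi algorithm for multi-valued mixed complementarity problems, *Optimization*, **56** (2007), 399-416.

7. I. V. Konnov, Coordinate relaxation methods for multivalued complementarity problems, *Computational Mathematics and Mathematical Physics*, **49** (2009), 979-993.

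8. W. Kulpa, The Poincaré-Miranda theorem, *American Mathematical Monthly*, **104** (1997), 545-550.

9. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

10. W. C. Rheinboldt, On M-functions and their application to nonlinear Gauss-Seidel iterations and to network flows, *Journal of Mathematical Analysis and Applications*, **32** (1970), 274-307.

11. A. Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, *Mathematical Programming*, **7** (1974), 17-31.
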